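# Meta Learning in Bandits within Arbitrary Shared Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent meets $T$ linear bandit tasks of dimension $d$ and horizon $n$ whose parameters lie near an unknown set, for instance a curved manifold. We show that the regret guarantee of an oracle who knows this set can be meta-learned, whatever its shape. Suppose that the oracle can guarantee regret $\sqrt{Kn'}$ at every horizon $n'\le n$, that $\ell$ nats locate a task within the set, and that $L\le T$ nats describe the set. Our algorithm then has average regret
$$\tilde{\mathcal O}\Big(\sqrt{K\ell n}\,\big(1+(d^2L/T)^{1/4}\big)\Big).$$
It requires no eigengap, task diversity or conditioning of the arms. Two lower bounds show that neither the factor $\sqrt\ell$ nor the factor $(d^2L/T)^{1/4}$ can be improved in general, up to logarithms. As a consequence, on every smooth manifold of fixed dimension, polynomially many tasks suffice to attain the oracle's guarantee up to a logarithmic factor.

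## 1 Introduction

A recommender system meets its users one session at a time. Within a session, it proposes items described by feature vectors and observes noisy ratings, which makes the session a linear contextual bandit (Abbasi-Yadkori et al., 2011). Sessions are short and features are many, so the system cannot afford to explore from scratch for each user.

*Meta-learning* relies on the resemblance between users. Bilaj et al. (2024) model it by letting the task parameters concentrate around an affine subspace, and they leave open the extension to low-dimensional manifolds. That extension changes the problem. A subspace helps by removing directions. A curve may span all of $\mathbb R^d$ and still help, because the reward of one arm can reveal which other arm is worth trying. Estimating the curve first is also problematic: a task generally reveals the mean rewards only up to $\sqrt{d/n}$, while an oracle may exploit details of size $1/\sqrt n$.

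In this work, we solve the problem for arbitrary shared sets. We assume that *some* policy has small regret when the set is known, and we assume nothing about how it works. Theorem 1 turns this into a guarantee for an agent who does not know the set. After $d^2L$ tasks, the agent is within a factor $\tilde{\mathcal O}(\sqrt\ell)$ of the oracle's guarantee. For a smooth manifold of fixed dimension, $\ell$ is logarithmic in $n$.

The idea is to score each candidate set by how much of the agent's prediction error its exploration advice would expose. This score is quadratic in the task parameter. Two independent replays of a part of the task therefore estimate it without bias, for all candidates at once. Following the best-scoring advice gives small regret even if the true set is never identified.

Section 2 discusses earlier work, and Section 3 states the problem. Sections 4 and 5 develop the estimation and exploration procedures and the main theorem. Section 6 treats manifolds, Section 7 gives the lower bounds, and Section 8 lists the algorithm. All proofs are in the appendix.

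## 2 Related Work

In supervised learning, Baxter (2000) showed that an arbitrary shared structure can be learned from a number of tasks governed by its description length. In bandits, the structure also determines how to explore, and most results concern a particular kind of structure. Cella et al. (2020) learn a common mean, while Basu et al. (2021) and Peleg et al. (2022) learn Gaussian priors.

Concerning subspaces, the bounds of Bilaj et al. (2024) depend on an eigengap and on the smallest eigenvalue of past design matrices. Duong et al. (2024, 2026) treat arbitrary task sequences in a $p$-dimensional subspace. Their latest total regret bound is $\tilde{\mathcal O}(Tp\sqrt n+T^{2/3}n^{2/3}d+Td^2+np)$. It requires ellipsoidal arm sets, and they ask whether that restriction can be removed. For concurrent tasks with general arm sets, Hu et al. (2021) obtain regret $\tilde{\mathcal O}(\sqrt{dpn})$ per task when $T\ge d$.

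For general structures, the available bounds depend on the difficulty of exploring the *union* of all candidates. This applies to the eluder-dimension bound of Lu et al. (2022) and to a direct use of the estimation-to-decisions method (Foster et al., 2021). In our setting, the latter leaves a factor $\sqrt d$ however many tasks are seen. Corralling one oracle per candidate (Agarwal et al., 2017) has a cost polynomial in $e^L$. Kassraie et al. (2023) obtain a logarithmic dependence on the number of linear models by emulating full-information feedback, under an eigenvalue condition on the features. For $N$ latent task types, Kwon et al. (2022) compete with the stronger benchmark of the Bayes-optimal policy, using a number of tasks exponential in $\min(N,n)$. To our knowledge, no earlier result attains the exploration complexity of the *true* structure, for arbitrary structures, with a number of tasks polynomial in $d$ and $L$.

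We borrow several tools. Lemma 2 adapts the lower-bound argument for the decision-estimation coefficient (Foster et al., 2021, 2023). The weight updates are Soft-Bayes (Orseau et al., 2017) and Hedge (Freund and Schapire, 1997), and the designs follow Kiefer and Wolfowitz (1960). Products of independent estimates from one task appear in Kong et al. (2020) and Kwon et al. (2022). Prediction error as a reward for exploration goes back to Schmidhuber (1991).

## 3 Problem Formulation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $n\ge3$. Task $t\le T$ consists of a hidden parameter $\theta_t\in\mathbb B$ and a distribution $\mathcal D_t$ over arm sets in $\mathbb B$, which is revealed when the task starts. In each round $k\le n$, an arm set is drawn independently from $\mathcal D_t$. The agent picks an arm $x_k$ from it and receives $r_k=x_k^\top\theta_t+\epsilon_k$, where $\epsilon_k$ is conditionally centered and 1-subgaussian. A fixed arm set is the case of a point mass.

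The sequence of tasks is arbitrary and may be random, but it is chosen before the interaction. To avoid questions of measurability, each $\mathcal D_t$ is supported on finitely many finite sets. No bound depends on their sizes.

Within a task, let $\mathcal Q$ be the polytope of laws that the chosen arm can have under a randomized selection rule. For $q\in\mathcal Q$, we write
$$\mu_q=\mathbb E_q[x],\qquad V_q=\mathbb E_q[xx^\top],\qquad \|z\|_q^2=z^\top V_qz,\qquad v(\theta)=\max_{q\in\mathcal Q}\mu_q^\top\theta .$$
We write as if the arms span $\mathbb R^d$. Otherwise, inverses and determinants are taken on their span. With $v_t$ denoting the function $v$ of task $t$, the average regret is
$$\mathcal R_T(n)=\frac1T\sum_{t=1}^T\mathbb E\Big[\sum_{k=1}^n\big(v_t(\theta_t)-x_{t,k}^\top\theta_t\big)\Big].$$

**Definition 1.** Let $K\ge1$. A set $\mathcal M\subseteq\mathbb B$ is *$K$-learnable* for $\mathcal D$ if, for each $n'\le n$, some policy has expected regret at most $\sqrt{Kn'}$ over $n'$ rounds with standard Gaussian noise, for all $\theta\in\mathcal M$. The policy may depend on $\mathcal M$, $\mathcal D$ and $n'$.

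**Assumption 1.** There is an unknown closed set $\mathcal M\subseteq\mathbb B$ such that:

1. $\mathcal M$ is $K$-learnable for every $\mathcal D_t$.
2. $\frac1T\sum_t\mathbb E[\operatorname{dist}(\theta_t,\mathcal M)^4]\le\sigma^4$.
3. The agent has a dictionary $\mathcal S$ of at most $e^L$ nonempty subsets of $\mathbb B$, where $L\ge1$. Each has at most $e^\ell$ points, and some $S^*\in\mathcal S$ is within Hausdorff distance $n^{-1/2}$ of $\mathcal M$.

The dictionary is simply a cover of the class of sets under consideration. We put
$$h=\ell+n\sigma^2+\log(nd).$$
The algorithm takes $K$ and $h$, or upper bounds on them, as inputs. Corollary 1 removes this requirement for i.i.d. tasks. The letters $c,C$ denote absolute positive constants, and $c_p,C_p$ depend only on $p$.

## 4 Structure Learning

We divide each task into a *run* of $m=\lfloor n/3\rfloor$ rounds and two *replays* of the same length. Let $\pi_k\in\mathcal Q$ be the law played in round $k$ of the run.

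The agent keeps a distribution $\nu_t$ on $\mathcal S$, with $\nu_1$ uniform. Its estimate $\hat\theta_k$ is the mean of $f$ under the distribution on pairs $(S,f)$, $f\in S$, with weights proportional to
$$\frac{\nu_t(S)}{|S|}\exp\Big(-\frac14\sum_{j<k}(r_j-x_j^\top f)^2\Big).\tag{1}$$
After the run, it computes $Z_t(S)=|S|^{-1}\sum_{f\in S}\exp\big(-\frac14\sum_{k\le m}(r_k-x_k^\top f)^2\big)$ and $\bar Z_t=\sum_S\nu_t(S)Z_t(S)$, and sets
$$\nu_{t+1}(S)=\nu_t(S)\,\frac{d+Z_t(S)/\bar Z_t}{d+1}.\tag{2}$$
Under this damped update, a candidate can gain weight quickly but can only lose it slowly. That limits the number of tasks in which the prediction error
$$\mathcal E_t=\sum_{k=1}^m\|\theta_t-\hat\theta_k\|_{\pi_k}^2$$
is large.

**Lemma 1.** However the laws $\pi_k$ are chosen from the past, there are random variables $H_t\ge0$ and $Y_t\ge\log n$ such that
$$\mathcal E_t\le12(H_t+Y_t),\qquad\sum_tH_t\le L+\frac Td,\qquad\sum_t\mathbb E[Y_t^2]\le Ch^2T.$$

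## 5 Meta Learning of Exploration

### 5.1 Basics of Estimation-to-Decisions

An agent who plays almost greedily and predicts its own rewards well can suffer large regret only by underestimating the best value $v(\theta)$. It therefore needs a cheap law under which any such underestimate causes a prediction error. The existence of a good oracle implies that such a law exists.

**Lemma 2.** Let $\mathcal M$ be $K$-learnable, $0<\gamma\le\sqrt{Kn}$ and $\Delta=500K\log(n)/\gamma$. For every $\hat\theta\in\mathbb B$, there is $q\in\mathcal Q$ with $v(\hat\theta)-\mu_q^\top\hat\theta\le\Delta$ and
$$v(\theta)-v(\hat\theta)\le\Delta+\gamma\|\theta-\hat\theta\|_q^2\qquad\text{for all }\theta\in\mathcal M .$$

This law depends on $\mathcal M$, so the agent has to learn it.

### 5.2 Exploration with Competing Structures

Let $Q_1=\mathcal Q$. For $k\ge2$, let $Q_k=\{q\in\mathcal Q:v(\hat\theta_k)-\mu_q^\top\hat\theta_k\le\Delta\}$ be the set of almost greedy laws. Each candidate $S$ gives the advice
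$$q_k^S\in\arg\min_{q\in Q_k}\ \max_{f\in S}\big\{v(f)-2\gamma\|f-\hat\theta_k\|_q^2\big\}.\tag{3}$$
We add a local and a cumulative design,
$$q_k^{\rm loc}\in\arg\max_{q\in Q_k}\log\det V_q,\qquad q_k^{\rm cum}\in\arg\max_{q\in Q_k}\log\det(U_{k-1}+V_q),\tag{4}$$
where $U_k=\sum_{j\le k}V_{q_j^{\rm cum}}$. Since $\Delta>0$, each $Q_k$ contains a law with invertible $V_q$. The agent keeps a second distribution $w_t$ on $\mathcal S$, with $w_1$ uniform, and plays
$$\pi_k=\frac13\Big(\sum_Sw_t(S)\,q_k^S+q_k^{\rm loc}+q_k^{\rm cum}\Big)\in Q_k.\tag{5}$$

The score of a candidate is the prediction error that its advice would have exposed:
$$G_t(S)=\sum_{k=1}^m\|\theta_t-\hat\theta_k\|_{q_k^S}^2 .$$
In replay $i\in\{1,2\}$, the agent plays $\pi_1,\dots,\pi_m$ again and observes $(x_k^{(i)},r_k^{(i)})_{k\le m}$. With $W=\sum_kV_{\pi_k}$, it forms
$$\theta^{(i)}=W^{-1}\sum_kx_k^{(i)}r_k^{(i)},\qquad \hat G_t(S)=\sum_k(\theta^{(1)}-\hat\theta_k)^\top V_{q_k^S}(\theta^{(2)}-\hat\theta_k).\tag{6}$$
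Finally, with $\psi$ denoting clipping to $[-1,1]$, it updates
$$w_{t+1}(S)\propto w_t(S)\exp\big(\psi(\eta\hat G_t(S))\big).\tag{7}$$
The parameters are
$$\Gamma=h\big(T+d\sqrt{LT}\big),\qquad \eta=\frac{\sqrt{L/T}}{dh},\qquad \gamma=\sqrt{\frac{KnT\log n}{\Gamma}},\tag{8}$$
with $\Delta$ as in Lemma 2. Since $h\ge\log n$, we have $\gamma\le\sqrt{Kn}$.

### 5.3 Analysis

Let $\mathcal F_t$ be generated by the task sequence and the history up to the end of the run of task $t$. The two designs make every score estimable, with no eigenvalue condition.

**Lemma 3.** For all $S\in\mathcal S$,
$$\mathbb E[\hat G_t(S)\mid\mathcal F_t]=G_t(S),\qquad \mathbb E[\hat G_t(S)^2\mid\mathcal F_t]^{1/2}\le6d\,\mathcal E_t+12d\log n .$$

The update (7) thus makes the agent expose nearly as much error as the advice of $S^*$ would. By Lemma 1, the agent exposes little error. Hence the score of $S^*$ must be small.

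**Lemma 4.** If $T\ge L$, then $\sum_t\mathbb E[G_t(S^*)+\mathcal E_t]\le C\Gamma$.

Together with Lemma 2, this yields our main result.

**Theorem 1.** Under Assumption 1, for every $T\ge L$, Algorithm 1 satisfies
$$\mathcal R_T(n)\le C\sqrt{Kn\log n\,\big(\ell+n\sigma^2+\log(nd)\big)}\;\Big(1+\Big(\frac{d^2L}{T}\Big)^{1/4}\Big).$$

**Remark 1.** The proof uses $K$-learnability only through the conclusion of Lemma 2. It uses the Euclidean norm only through the inequality $|x^\top z|\le\|z\|$ for arms $x$. Hence it holds for any norm with this property. In particular, it covers every shared structure on the mean vectors in $[-1,1]^d$ of $d$-armed bandits.

For i.i.d. tasks, the usual criterion is the *transfer regret*, which is the expected regret on a fresh task after training.

**Corollary 1.** Let the pairs $(\theta_t,\mathcal D_t)$ be i.i.d. and satisfy Assumption 1. An agent who knows neither $K$ nor $\sigma$ can attain transfer regret $C\sqrt{Khn\log n}$ after $\mathcal O\big((d^2L+n\log n)\log^2n\big)$ training tasks.

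## 6 Meta Learning within a Shared Manifold

For nearly flat sets, the conclusion of Lemma 2 can be verified directly. We do so by combining the log-determinant barrier of Foster et al. (2020) with a projection regularizer like that of Bilaj et al. (2024).

**Lemma 5.** Let $K\ge1$. Suppose that every point of $\mathcal M$ is within distance $\sqrt{K/n}$ of one linear subspace of dimension at most $K$. Then the conclusion of Lemma 2 holds for every $\mathcal D$.

**Remark 2.** For a $p$-dimensional affine subspace, let $\mathcal M$ be the unit ball of its linear span. We can take $K=p+1$, and standard nets give $\ell=\mathcal O(p\log n)$ and $L=\tilde{\mathcal O}(dp)$. The average regret is then $\tilde{\mathcal O}(p\sqrt n+n\sigma\sqrt p)$ after $\tilde{\mathcal O}(d^3p)$ tasks, for arm sets of any shape.

Let $\mathfrak M_p$ be the class of images of $C^2$ maps $\phi:[0,1]^p\to\mathbb B$ whose first and second partial derivatives have norm at most one. The agent knows only $p$, and not the map.

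**Theorem 2.** Let $\mathcal M\in\mathfrak M_p$ satisfy part 2 of Assumption 1, and let $T\ge C_pd^3n^{p/4}\log n$.

(a) If $\mathcal M$ is $K$-learnable for every $\mathcal D_t$, then
$$\mathcal R_T(n)\le C_p\sqrt K\,\big(\sqrt n\log(nd)+n\sigma\sqrt{\log n}\big).$$

(b) The same bound is attainable for all $\mathcal D_t$ with $K=\min\{d,n^{p/(p+4)}\}$. For this $K$, if $d\ge2p+2$ and $n\ge32$, there is an instance with $\sigma=0$ on which even the oracle has regret at least $c_p\sqrt{Kn}$.

Part (a) holds for each manifold and each arm set separately. When $\sigma\le n^{-1/2}$, not knowing the manifold costs only a factor $C_p\log(nd)$ over the oracle's guarantee.

## 7 Lower Bounds

Both lower bounds use one fixed arm set, standard Gaussian noise, i.i.d. tasks and $\sigma=0$. The first shows that the factor $\sqrt\ell$ is a real cost of not knowing the structure.

**Theorem 3.** Let $\lambda=\lceil\log_2(16nT)\rceil$. Suppose that $K,\ell\ge320\lambda^3$, $n\ge\ell(K+\ell)$ and $d\ge K\ell$. There are an arm set and a dictionary of at most $e^{\lambda^3}$ sets, each $K$-learnable and of size at most $e^\ell$, with the following property. For every agent, tasks drawn uniformly from one of these sets give
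$$\mathcal R_T(n)\ge c\,\sqrt{K\ell n}\,/\lambda^2 .$$

The number of tasks enters only through $\lambda$. For $n$ polynomial in $\ell$, improving the exponent of $\ell$ therefore takes $\exp(\ell^{\Omega(1)})$ tasks. The second lower bound concerns the speed of transfer and holds already for smooth manifolds.

**Theorem 4.** Let $d\ge2p+130$, let $M$ be a positive integer, and put $J=M^p$. Suppose that $a>0$ satisfies $aM^2\le\sqrt n$ and $a^4(1+T/J)\le d^2$. There are an arm set and a family of at most $d^{2J}$ embedded manifolds in $\mathfrak M_p$, each $(C_p\log n)$-learnable, with the following property. For every agent, some task distribution on one of these manifolds gives
$$\mathcal R_T(n)\ge c_p\,a\sqrt n .$$

For this family, $K$ and $\ell$ are logarithmic and $L\le2J\log d$. For $T\ge J$ and large $n$, we may take $a=(d^2J/2T)^{1/4}$. Thus the factor $(d^2L/T)^{1/4}$ in Theorem 1 is sharp in all three variables, up to logarithms.

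Alternatively, take $a\le\min\{\sqrt n,\sqrt d/2\}$ and $M=\lfloor(\sqrt n/a)^{1/2}\rfloor$. The regret then stays above $c_pa\sqrt n$ until $T$ is of order $d^2n^{p/4}a^{-4-p/2}$. So the power $n^{p/4}$ in Theorem 2 is necessary, whereas for subspaces the number of tasks needed depends on $n$ at most logarithmically.

## 8 Algorithm

> **Algorithm 1: Exploration with Competing Structures**
>
> Input: $\mathcal S,K,h,n,T$. Set the parameters by (8), and let $\nu_1,w_1$ be uniform.
>
> For each task $t=1,\dots,T$:
> 1. For $k=1,\dots,m$, compute $\hat\theta_k$ by (1), the advice by (3) and the designs by (4). Play the law $\pi_k$ in (5).
> 2. Replay $\pi_1,\dots,\pi_m$ twice. Play arbitrarily in the at most two remaining rounds.
> 3. Compute the estimates (6). Update $\nu_t$ by (2) and $w_t$ by (7).

## 9 Discussion and Outlook

We showed that a shared structure of any shape can be exploited without being known. The agent pays a factor of order $\sqrt\ell$ in regret and needs about $d^2L$ tasks, and both costs are unavoidable in general.

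The result is statistical, since Algorithm 1 enumerates the dictionary. It transfers guarantees of the form $\sqrt{Kn'}$, and not logarithmic instance-dependent ones. It does not cover arm sets that change adversarially within a task or whose distribution is unknown. Two quantitative questions also remain. We proved the factor $(d^2L/T)^{1/4}$ sharp only for logarithmic $K$ and $\ell$. For the full class $\mathfrak M_p$, our bounds on the number of tasks differ by a factor $d$, apart from logarithms.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- S. Basu, B. Kveton, M. Zaheer, C. Szepesvári (2021). No regrets for learning the prior in bandits. *NeurIPS*.
- J. Baxter (2000). A model of inductive bias learning. *JAIR*.
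- S. Bilaj, S. Dhouib, S. Maghsudi (2024). Meta learning in bandits within shared affine subspaces. *AISTATS*.
- D. Burkholder (1973). Distribution function inequalities for martingales. *Annals of Probability*.
- L. Cella, A. Lazaric, M. Pontil (2020). Meta-learning with stochastic linear bandits. *ICML*.
- R. DeVore (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity*.
- T. Duong, Z. Wang, C. Zhang (2024). Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*.
- T. Duong, Z. Wang, C. Zhang (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
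- D. Foster, N. Golowich, Y. Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Y. Freund, R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- J. Hu, X. Chen, C. Jin, L. Li, L. Wang (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.
- P. Kassraie, N. Emmenegger, A. Krause, A. Pacchiano (2023). Anytime model selection in linear bandits. *NeurIPS*.
- J. Kiefer, J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh (2020). Meta-learning for mixed linear regression. *ICML*.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor (2022). Tractable optimality in episodic latent MABs. *NeurIPS*.
- T. Lattimore, B. Hao (2021). Bandit phase retrieval. *NeurIPS*.
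- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- R. Lu, A. Zhao, S. Du, G. Huang (2022). Provable general function class representation learning in multitask bandits and MDPs. *NeurIPS*.
- L. Orseau, T. Lattimore, S. Legg (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- A. Peleg, N. Pearl, R. Meir (2022). Metalearning linear bandits by prior update. *AISTATS*.
- J. Schmidhuber (1991). A possibility for implementing curiosity and boredom in model-building neural controllers. *From Animals to Animats*.

## Appendix A: Notations

| Notation | Meaning |
|---|---|
| $e_k$ | $\theta_t-\hat\theta_k$ in the current task |
| $s_t$ | $\operatorname{dist}(\theta_t,\mathcal M)+n^{-1/2}$ |
| $f_t$ | a point of $S^*$ within distance $s_t$ of $\theta_t$ |
| $x_+$ | $\max(x,0)$ |
| $\chi$ | a smooth function $\mathbb R^p\to[0,1]$, supported in $[\frac14,\frac34]^p$ and equal to 1 at its center |

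We use the following standard fact. Suppose that one of $A$ Gaussian arms, chosen uniformly, has mean $\alpha$ and the others have mean zero. Suppose also that any further arms are independent of this choice. In $n$ rounds, any policy pulls the special arm at most
$$\frac nA+n\sqrt{\frac{n\alpha^2}{4A}}\tag{9}$$
times in expectation. Indeed, if $N_i$ counts the pulls of arm $i$, the divergence from the model without a special arm is $\alpha^2\mathbb E_0[N_i]/2$. Pinsker's and Jensen's inequalities then give (9).

## Appendix B: Proof of Theorem 1

**Proof of Lemma 1.** Fix a task, and condition on the task sequence and on the earlier tasks. Put $\delta_k(f)=x_k^\top(f-\theta_t)$ and
$$\rho_k(f)=\tfrac14\big((r_k-x_k^\top f)^2-\epsilon_k^2\big)=\tfrac14\delta_k(f)^2-\tfrac12\epsilon_k\delta_k(f).$$
Since $\delta_k(f)^2\le4$, subgaussianity gives, conditionally on the past and on $x_k$,
$$\mathbb E\,e^{-\rho_k(f)}\le e^{-\delta_k(f)^2/8}\le1-\frac{\delta_k(f)^2}{12},\qquad \mathbb E\,e^{\rho_k(f)}\le e^{\delta_k(f)^2}.\tag{10}$$

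Let $\Phi_k=\sum_S\nu_t(S)|S|^{-1}\sum_{f\in S}\exp(-\sum_{j\le k}\rho_j(f))$. The ratio $\Phi_k/\Phi_{k-1}$ is the mean of $e^{-\rho_k(f)}$ under the weights (1). By (10) and Jensen's inequality, its expectation given the past is at most $1-\|e_k\|_{\pi_k}^2/12$. Therefore
$$\zeta_1=\mathcal E_t/12+\log\Phi_m\qquad\text{and}\qquad \zeta_2=\sum_{k\le m}\rho_k(f_t)-ms_t^2$$
satisfy $\mathbb E e^{\zeta_1}\le1$ and, again by (10), $\mathbb E e^{\zeta_2}\le1$. Markov's inequality gives $\mathbb E(\zeta_i)_+^2\le2$.

Let $D_t=\log(Z_t(S^*)/\bar Z_t)$. Keeping only the term $f_t$ in $Z_t(S^*)$ shows that
$$D_t\ge-\ell-\sum_k\rho_k(f_t)-\log\Phi_m .$$
Hence $\mathcal E_t/12\le D_t+\ell+ms_t^2+\zeta_1+\zeta_2\le H_t+Y_t$, where
$$H_t=(D_t-\log d)_+,\qquad Y_t=\log(nd)+\ell+ms_t^2+(\zeta_1)_++(\zeta_2)_+.$$
Since $ms_t^2\le n\operatorname{dist}(\theta_t,\mathcal M)^2+1$, Assumption 1 gives $\sum_t\mathbb EY_t^2\le Ch^2T$. Finally, (2) implies
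$$\log\frac{\nu_{t+1}(S^*)}{\nu_t(S^*)}=\log\Big(1+\frac{e^{D_t}}d\Big)-\log\Big(1+\frac1d\Big)\ge H_t-\frac1d.$$
The left side sums to at most $L$. ∎

**Proof of Lemma 2.** Write $g(q)=v(\hat\theta)-\mu_q^\top\hat\theta\in[0,2]$ and $u(\theta)=v(\theta)-v(\hat\theta)\le2$. Let $\hat q$ satisfy $g(\hat q)=0$, and put $\alpha_0=500K/\gamma\ge500\sqrt{K/n}$.

We first show that for each $\alpha\in[\alpha_0,2]$, there is $q_\alpha\in\mathcal Q$ with
$$g(q_\alpha)\le2\alpha,\qquad \|\theta-\hat\theta\|_{q_\alpha}^2\ge\frac{\alpha^2}{125K}\quad\text{for all }\theta\in\mathcal M\text{ with }u(\theta)\ge\alpha.\tag{11}$$
Let $n'=\lceil25K/\alpha^2\rceil$, so that $n'\le29K/\alpha^2\le n$. The oracle for horizon $n'$ has regret at most $n'\alpha/5$ on $\mathcal M$. Run it against the parameter $\hat\theta$ with Gaussian noise, and let $q_j$ be the law of its $j$th arm given the past. Let $\tau$ be the first $j$ with $\sum_{i\le j}g(q_i)\ge n'\alpha$, or $n'$ if there is none. Define
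$$q_\alpha=\frac1{n'}\,\mathbb E_{\hat\theta}\Big[\sum_{j\le\tau}q_j+(n'-\tau)\hat q\Big].$$
Then $g(q_\alpha)\le\alpha+2/n'\le2\alpha$.

Fix $\theta\in\mathcal M$ with $u(\theta)\ge\alpha$, and let $X=\sum_{j\le\tau}\|\theta-\hat\theta\|_{q_j}^2$. Suppose that $\mathbb E_{\hat\theta}X<1/4$. The divergence between the laws of the history stopped at $\tau$, under $\hat\theta$ and under $\theta$, is $\mathbb E_{\hat\theta}X/2<1/8$. Their total variation distance is thus at most $1/4$. With Markov's inequality, this gives $\mathbb P_\theta(X\le1)\ge1/2$.

On the event $X\le1$,
$$\sum_{j\le\tau}\big(v(\theta)-\mu_{q_j}^\top\theta\big)=\sum_{j\le\tau}\big(u(\theta)+g(q_j)\big)-\sum_{j\le\tau}\mu_{q_j}^\top(\theta-\hat\theta)\ge n'\alpha-\sqrt{n'}\ge\tfrac45n'\alpha .$$
Here we used that either $\tau=n'$ or $\sum_{j\le\tau}g(q_j)\ge n'\alpha$, together with the Cauchy–Schwarz inequality. All terms $v(\theta)-\mu_{q_j}^\top\theta$ are nonnegative, so the oracle's regret at $\theta$ is at least $\frac25n'\alpha$. This is a contradiction. Hence $\|\theta-\hat\theta\|_{q_\alpha}^2\ge\mathbb E_{\hat\theta}X/n'\ge1/(4n')$, which proves (11).

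Now consider the scales $\alpha_j=2^j\alpha_0\le2$ with $j\ge0$. There are at most $\log n$ of them. Let $q$ give weight $2^{-j-1}$ to $q_{\alpha_j}$ and the remaining weight to $\hat q$. Then $g(q)\le\alpha_0\log n=\Delta$. If $u(\theta)<\alpha_0$, then $u(\theta)\le\Delta$. Otherwise, $\alpha_j\le u(\theta)<2\alpha_j$ for some scale, and
$$\gamma\|\theta-\hat\theta\|_q^2\ge\frac{\gamma\alpha_0\alpha_j}{250K}=2\alpha_j\ge u(\theta).\qquad∎$$

**Proof of Lemma 3.** The first-order conditions for (4) state that, for all $q\in Q_k$,
$$\operatorname{tr}(V_{q_k^{\rm loc}}^{-1}V_q)\le d,\qquad \operatorname{tr}(U_k^{-1}V_q)\le\operatorname{tr}\big(U_k^{-1}(U_k-U_{k-1})\big).\tag{12}$$
The first gives $V_q\preceq3dV_{\pi_k}$, and hence $G_t(S)\le3d\,\mathcal E_t$.

Since $Q_1=\mathcal Q$, the second condition at $k=1$ gives $\operatorname{tr}(U_1^{-1}U_m)\le dm$. Thus $\log\det(U_1^{-1}U_m)\le d\log m$. For $k\ge2$, the right side of the second condition is at most $\log\det U_k-\log\det U_{k-1}$. Let $W_S=\sum_kV_{q_k^S}$. As $3W\succeq U_k$ for every $k$,
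$$\kappa:=\operatorname{tr}(W^{-1}W_S)\le3\sum_k\operatorname{tr}(U_k^{-1}V_{q_k^S})\le3d(1+\log m)\le3d\log n .$$

Condition on $\mathcal F_t$, and let $\xi_i=\theta^{(i)}-\theta_t$. The vectors $x_k^{(i)}r_k^{(i)}-V_{\pi_k}\theta_t$ are martingale differences with conditional covariance at most $2V_{\pi_k}$. So $\xi_1$ is centered with covariance at most $2W^{-1}$, and the same holds for $\xi_2$ given the first replay. With $b=\sum_kV_{q_k^S}e_k$, we have
$$\hat G_t(S)=G_t(S)+b^\top\xi_1+b^\top\xi_2+\xi_1^\top W_S\xi_2,$$
which proves unbiasedness.

By Cauchy–Schwarz, $(b^\top\xi_i)^2\le G_t(S)\,\xi_i^\top W_S\xi_i$, and the right side has mean at most $2\kappa G_t(S)$. Moreover, $\mathbb E(\xi_1^\top W_S\xi_2)^2\le4\operatorname{tr}((W^{-1}W_S)^2)\le4\kappa^2$. The conditional $L^2$ norm of $\hat G_t(S)$ is therefore at most
$$G_t(S)+2\sqrt{2\kappa G_t(S)}+2\kappa\le2G_t(S)+4\kappa\le6d\,\mathcal E_t+12d\log n.\qquad∎$$

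**Proof of Lemma 4.** Let $\psi_t(S)=\psi(\eta\hat G_t(S))$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and $w_{T+1}(S^*)\le1$, we obtain
$$\sum_t\psi_t(S^*)\le L+\sum_t\sum_Sw_t(S)\big(\psi_t(S)+\psi_t(S)^2\big).\tag{13}$$

Put $\omega(x)=\min(x^2,|x|)$. Both $|\psi(x)-x|$ and $\psi(x)^2$ are at most $\omega(x)$, and $\mathbb E\,\omega(X)\le\omega\big((\mathbb EX^2)^{1/2}\big)$ for any random variable $X$. By Lemmas 1 and 3, the conditional $L^2$ norm of $\hat G_t(S)$ is at most $F_t=84d(H_t+Y_t)$. By (5), $\sum_Sw_t(S)G_t(S)\le3\mathcal E_t$. Taking expectations in (13) thus gives
$$\sum_t\mathbb EG_t(S^*)\le\frac L\eta+3\sum_t\mathbb E\,\mathcal E_t+\frac3\eta\sum_t\mathbb E\,\omega(\eta F_t).$$

For $x,y\ge0$, we have $\omega(x+y)\le4x^2+2y$, as the cases $y\le x$ and $y>x$ show. Apply this with $x=84\eta dY_t$ and $y=84\eta dH_t$. By Lemma 1, the last term above is at most $C(\eta d^2h^2T+dL+T)$, and $\sum_t\mathbb E\,\mathcal E_t\le C(L+hT)$. The claim follows from (8) and $L\le\sqrt{LT}$. ∎

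**Proof of Theorem 1.** Fix a round $k\ge2$ of the run of task $t$, and write $u(f)=v(f)-v(\hat\theta_k)$. This function is 1-Lipschitz. Let $q\in Q_k$ be the law that Lemma 2 provides for $\hat\theta_k$. Each $f\in S^*$ is within $s_t$ of a point of $\mathcal M$, so
$$u(f)-2\gamma\|f-\hat\theta_k\|_q^2\le\Delta+s_t+2\gamma s_t^2 .$$
By (3), the same inequality holds for all $f\in S^*$ with $q^*=q_k^{S^*}$ in place of $q$. Applying it to $f_t$ gives
$$u(\theta_t)\le\Delta+2s_t+6\gamma s_t^2+4\gamma\|e_k\|_{q^*}^2 .$$
Since $\pi_k\in Q_k$, the regret of $\pi_k$ satisfies
$$v(\theta_t)-\mu_{\pi_k}^\top\theta_t\le u(\theta_t)+\Delta+\|e_k\|_{\pi_k}\le3\Delta+7\gamma s_t^2+4\gamma\|e_k\|_{q^*}^2+\gamma\|e_k\|_{\pi_k}^2,$$
where we used $2x\le\gamma x^2+1/\gamma$ and $2/\gamma\le\Delta$.

Each $\pi_k$ is played three times. The three plays of $\pi_1$ and the leftover rounds cost at most $10\le n\Delta$. Also, $\sum_t\mathbb E[ms_t^2]\le ChT$. Summing and applying Lemma 4, we find
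$$T\,\mathcal R_T(n)\le C(nT\Delta+\gamma\Gamma)\le C\sqrt{KnT\,\Gamma\log n}.$$
Substituting $\Gamma$ from (8) completes the proof. ∎

**Proof of Corollary 1.** Run Algorithm 1 on $T=\lceil d^2L\rceil$ tasks, and freeze $(\nu_t,w_t)$ at a uniformly random $t\le T$. Since the tasks are i.i.d., the expected transfer regret of the frozen policy is $\mathcal R_T(n)$.

Do this for every pair of inputs that are powers of two in $[1,2n]$. If $K,h\le n$, one pair bounds $(K,h)$ from above within a factor of two. Otherwise, the claim follows from the trivial bound $2n$.

Run each frozen policy on $\lceil n\log n\rceil$ fresh tasks, and keep the one with the largest average total reward. The total reward of a task is $Cn$-subgaussian about its mean. Among these $\mathcal O(\log^2n)$ policies, the expected largest estimation error is therefore $\mathcal O(\sqrt n)$. The selection adds at most twice this error to the transfer regret. ∎

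## Appendix C: Proof of Theorem 2

**Proof of Lemma 5.** Let $P$ project orthogonally onto the span of the subspace and $\hat\theta$. Let $q\in\mathcal Q$ maximize $\mu_q^\top\hat\theta+\gamma^{-1}\log\det(V_q+(I-P)/K)$, and put $\Lambda=V_q+(I-P)/K$.

For a unit vector $z\in\ker P$, we have $z^\top\Lambda^{-1}z/K\ge1/(Kz^\top\Lambda z)\ge1-Kz^\top V_qz$. Summing over an orthonormal basis of $\ker P$ gives
$$\operatorname{tr}(\Lambda^{-1}V_q)=d-\operatorname{tr}(\Lambda^{-1}(I-P))/K\le\operatorname{rank}P+K\le3K.$$
By first-order optimality, every $q'\in\mathcal Q$ then satisfies
$$(\mu_{q'}-\mu_q)^\top\hat\theta+\gamma^{-1}\operatorname{tr}(\Lambda^{-1}V_{q'})\le3K/\gamma.$$

Taking $q'$ optimal for $\hat\theta$ proves the first claim. Now take $q'$ optimal for $\theta\in\mathcal M$, and let $e=\theta-\hat\theta$. Since $\mu_{q'}^\top e\le\gamma^{-1}\operatorname{tr}(\Lambda^{-1}V_{q'})+\gamma e^\top\Lambda e/4$, we obtain
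$$v(\theta)-v(\hat\theta)\le\frac{3K}\gamma+\frac\gamma4\Big(\|e\|_q^2+\frac1n\Big)\le\Delta+\gamma\|e\|_q^2,$$
using $\gamma^2\le Kn$. ∎

**Proof of Theorem 2.** Divide $[0,1]^p$ into $M^p$ equal cubes. On each cube, $\phi$ is within $p^2/(8M^2)$ of its first-order Taylor polynomial at the center. This polynomial has $p+1$ coefficient vectors in $\mathbb B$.

(a) Take $M=\lceil2pn^{1/4}\rceil$. Round all coefficient vectors to an $\varepsilon$-net of $\mathbb B$ of size at most $(3/\varepsilon)^d$, where $\varepsilon=n^{-1/2}/(8(p+1))$. Two maps with the same rounded coefficients are uniformly within $n^{-1/2}/2$ of each other. Choose one map for each pattern that occurs, and let the corresponding $S$ be its image of a grid of mesh at most $n^{-1/2}/(2p)$. This dictionary satisfies part 3 of Assumption 1, with $\ell\le C_p\log n$ and $L\le C_pdn^{p/4}\log n$. Theorem 1 gives the bound.

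(b) Take $M=\lceil n^{1/(p+4)}\rceil$. The Taylor coefficients span at most $(p+1)M^p$ dimensions, and $\mathcal M$ is within $p^2n^{-2/(p+4)}$ of their span. So Lemma 5 applies with $C_pn^{p/(p+4)}$ in place of $K$. It also applies trivially with $d$. The upper bound follows from Remark 1.

For the lower bound, let $J=\min\{d-p,\lfloor n^{p/(p+4)}\rfloor\}\ge2$, $M=\lceil J^{1/p}\rceil$ and $\alpha=c_p\sqrt{J/n}$. Choose $J$ indices $j\in\{0,\dots,M-1\}^p$. Let the arms $x_j$ be orthonormal vectors in the last $d-p$ coordinates, and put
$$\phi(z)=\Big(c_pz,\ \alpha\sum_j\chi(Mz-j)\,x_j\Big).$$
Since $\alpha M^2\le4c_p$, the image belongs to $\mathfrak M_p$ for small $c_p$. Draw each task uniformly from the $J$ tops of the bumps. By (9), every policy has regret at least $n\alpha/4$. ∎

## Appendix D: Proof of Theorem 3

**Construction.** Set
$$N=\lfloor\ell/\lambda^2\rfloor,\qquad\beta^2=\frac{\lambda N}{30n},\qquad\alpha^2=\frac{K\beta^2}{80\lambda^3}.$$
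Then $n\beta^2\ge\lambda$ and $\alpha\ge2\beta$. Let $A=2^b$ be the least power of two with $A\ge4n\alpha^2$. We have $16\le A\le K\ell/300\le n$, so $b\le\lambda$.

The arms are coordinate vectors of two kinds. There are $A$ *prize arms*, indexed by $\{\pm1\}^b$. There are $D=b\lambda N\le\ell$ *sign arms*, arranged in $b$ groups, each consisting of $\lambda$ blocks of $N$ arms. In total, $A+D\le K\ell\le d$.

A *key* $I$ selects one arm in every block, and $I_g$ denotes the selected arms of group $g$. For $z\in\{\pm1\}^D$, the parameter $\theta^{I,z}$ gives mean $\beta z_j$ to sign arm $j$. It gives mean $\alpha$ to the prize arm $\iota$ with coordinates $\iota_g=\prod_{j\in I_g}z_j$, and mean zero to the other prize arms. Its squared norm is $D\beta^2+\alpha^2\le\ell(\ell+K)/n\le1$. Let $S_I=\{\theta^{I,z}\}_z$. Then $|S_I|\le e^\ell$, and there are $N^{b\lambda}\le e^{\lambda^3}$ keys.

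**The oracle.** It pulls each selected arm $\lceil4\lambda/\beta^2\rceil$ times, which takes at most $n_0=5\lambda^3/\beta^2$ rounds. It then plays the prize arm given by the empirical signs. Some sign is wrong with probability at most $\lambda^2e^{-2\lambda}\le1/n$. At horizon $n'$, its regret is at most
$$2\alpha\min(n',n_0)+2\alpha\le4\alpha\sqrt{n'n_0}=\sqrt{Kn'}.$$

**One task reveals almost nothing about the key.** We average over a uniform key, so we may take the agent to be deterministic. Let $P_0$ be the model in which $z$ and $\iota$ are independent and uniform in each task. We append $\iota$ to the transcript of each task.

Fix a task and the history before it. Under $P_0$, given the transcript, the signs $z_j$ are independent, because the likelihood factorizes. Let $y_j$ be their conditional means. The density of $(z,\iota)$ under key $I$, relative to $P_0$, is $\prod_g(1+\iota_g\prod_{j\in I_g}z_j)$. The likelihood ratio of the transcript is therefore
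$$\Lambda_I=\prod_{g=1}^b\Big(1+\iota_g\prod_{j\in I_g}y_j\Big).$$

To bound the $y_j$, condition on $\iota$. Let $P_z$ be the density of the transcript given $z$, and let $\bar P=\mathbb E_zP_z$. Then $\prod_j(1+y_j^2)=\mathbb E_z(P_z/\bar P)^2$. By convexity of $1/x$,
$$\mathbb E_0\prod_j(1+y_j^2)=\mathbb E_z\int\frac{P_z^2}{\bar P}\le\mathbb E_{z,z'}\int\frac{P_z^2}{P_{z'}}\le e^{4n\beta^2}.$$
The last step integrates one round at a time, using that the two Gaussian means differ by at most $2\beta$.

Thus $\prod_j(1+y_j^2)\le e^{5n\beta^2}$, except with probability at most $e^{-\lambda}$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, this implies $\sum_jy_j^2\le\lambda N/4$. On that event, the AM–GM and Cauchy–Schwarz inequalities give
$$\mathbb E_I\prod_{j\in I_g}|y_j|\le\Big(\frac1{\lambda N}\sum_{j\in\text{group }g}|y_j|\Big)^\lambda\le2^{-\lambda}.$$
The groups of a uniform key are independent, so $\mathbb E_I|\Lambda_I-1|\le(1+2^{-\lambda})^b-1\le A2^{-\lambda}$ on the same event. The total variation distance for one task is $\mathbb E_0(1-\Lambda_I)_+$. Its average over $I$ is at most $A2^{-\lambda}+e^{-\lambda}\le1/(8T)$.

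**Regret.** Coupling the tasks one after another bounds the total variation distance of the whole interaction by the sum of the one-task distances, with histories drawn from $P_0$. Its average over $I$ is thus at most $1/8$.

Under $P_0$, (9) bounds the expected number of pulls of $\iota$ in a task by $n/16+n/4$. Under a uniform key, this number is therefore less than $n/2$. Every other pull loses at least $\alpha/2$. So for some key,
$$\mathcal R_T(n)\ge\frac{n\alpha}4=\frac14\sqrt{\frac{nKN}{2400\lambda^2}}\ge\frac{c\sqrt{K\ell n}}{\lambda^2}.\qquad∎$$

## Appendix E: Proof of Theorem 4

The construction hides a sign in each task, so that information accumulates as slowly as in bandit phase retrieval (Lattimore and Hao, 2021).

**Construction.** Let $b$ be the largest power of two with $b^2\le d-p-1$. Then $b\ge8$ and $b^2\ge d/8$. Following DeVore (2007), let $\mathcal U\subset\mathbb R^{b^2}$ consist of the normalized indicator vectors of the graphs of all polynomials of degree at most three over $\mathbb F_b$. There are $b^4$ of them, and distinct ones have inner product in $[0,3/b]$. Hence, for $u$ uniform on $\mathcal U$ and any $x\in\mathcal U$,
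$$\mathbb E_u(x^\top u)^4\le82/b^4.\tag{14}$$

Let $y(z)=(4z_1(1-z_1),z_2,\dots,z_p)$ and $\alpha=c_2a/\sqrt n$. For each choice of vectors $u_j\in\mathcal U$, indexed by $j\in\{0,\dots,M-1\}^p$, define
$$\phi(z)=\Big(c_1y(z),\ c_1z_1,\ \alpha(2z_1-1)\sum_j\chi(2My(z)-j)\,u_j\Big),$$
padded with zeros. This is an embedding, since $c_1z$ appears among its coordinates. As $\alpha M^2\le c_2$, its image is in $\mathfrak M_p$ for small constants $c_1,c_2$ depending on $p$. There are at most $b^{4J}\le d^{2J}$ such manifolds.

The arms are $0$, the negatives of the first $p$ coordinate vectors, and the vectors of $\mathcal U$ placed in the last block. No arm sees the coordinate $c_1z_1$.

**The oracle.** With $n_0=C_pM^2\log n$ pulls of the coordinate arms, it estimates each entry of $2My(z)$ within $1/5$, with probability at least $1-1/n$. If bump $j$ is active at $z$, rounding down identifies $j$, and one of the arms $0,u_j$ is optimal. If no bump is active, arm $0$ is optimal.

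It then runs a two-armed policy with regret $C\sqrt{n'}$ (Lattimore and Szepesvári, 2020, Theorem 9.1) on arm $0$ and the selected $u_j$, taking an arbitrary $j$ if the rounded index is out of range. The total regret is at most $2n_0+C\sqrt{n'}$. Alternatively, always playing $0$ costs at most $\alpha n'$. The better of these two policies has regret at most $\sqrt{2\alpha n_0n'}+C\sqrt{n'}\le\sqrt{C_pn'\log n}$.

**Tasks.** Draw the $u_j$ independently and uniformly from $\mathcal U$. For each task, draw a uniform label $j$. Then draw uniformly one of the two points $z$ with $2My(z)-j=(\frac12,\dots,\frac12)$. The last block of the parameter is $\pm\alpha_ju_j$ with a uniform sign, where $\alpha_j=\alpha\sqrt{1-y_1(z)}\in[\alpha/2,\alpha]$. The means of the coordinate arms depend only on $j$. We reveal all labels to the agent.

**Information.** Fix a task $t$. Condition on its label being $j$ and on all $u_{j'}$ with $j'\ne j$. Let $P_u$ be the law of the interaction when $u_j=u$, and let $P_0$ be its law when bump $j$ is removed.

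For a task with label $j$, put $R=\sum_k(x_k^\top u)r_k$ and $V=\sum_k(x_k^\top u)^2$. This task contributes the factor $e^{-\alpha_j^2V/2}\cosh(\alpha_jR)$ to $dP_u/dP_0$. Under $P_0$, $R$ is a sum of martingale differences, and $\mathbb E_0R^2=\mathbb E_0V$. Since $\log\cosh x\ge x^2/2-x^4/12$, the task contributes at most $\alpha^4\mathbb E_0R^4/12$ to $\mathrm{KL}(P_0,P_u)$.

Burkholder's (1973) inequality states that $\mathbb E(\sum_kX_k)^4\le C\,\mathbb E(\sum_kX_k^2)^2$ for martingale differences $X_k$. With Cauchy–Schwarz, it gives $\mathbb E_0R^4\le Cn\sum_k\mathbb E_0(x_k^\top u)^4$. The law $P_0$ does not depend on $u$, and the expected number of tasks with label $j$ is at most $1+T/J$. By (14),
$$\mathbb E_u\,\mathrm{KL}(P_0,P_u)\le C\Big(1+\frac TJ\Big)\frac{n^2\alpha^4}{d^2}\le Cc_2^4\le\frac1{32}$$
for small $c_2$.

**Regret.** By Pinsker's inequality, the average total variation distance is at most $1/8$. The expected number of pulls of $u_j$ in task $t$ is therefore at most $n(b^{-4}+1/8)\le n/4$. With probability $1/2$ the sign is positive, and then every other arm loses at least $\alpha_j(1-3/b)\ge\alpha/4$. The expected regret of task $t$ is thus at least
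$$\frac\alpha4\Big(\frac n2-\frac n4\Big)=\frac{c_2a\sqrt n}{16}.$$
This holds for every $t$. Averaging over $t$ and fixing a worst choice of the vectors $u_j$ proves the theorem. ∎
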